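# Reversals and the Parallel Complexity of MTL Path Checking over Data Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path checking for metric temporal logic (MTL) is known to be in NC over finite monotonic data words and P-complete over arbitrary ones. We locate the border in terms of *reversals*, the changes between rising and falling data values. Words with $r$ reversals can be checked in parallel time $(r+1)\log^{O(1)}N$, where $N$ is the input size. Conversely, if the atomic propositions are part of the input, then $O(h)$ reversals suffice to simulate circuits of depth $h$. Moreover, *every* value sequence with bounded steps and $r$ reversals can be labelled so as to simulate circuits with $\Omega(r^{1/3})$ gates.

Two dichotomies follow. Take a class of value sequences that is closed under subsequences and order isomorphism, or the counter traces of any fixed one-counter machine, and allow arbitrary labellings. Then path checking is in NC if the number of reversals is bounded, and P-complete otherwise.

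For the branching-time variant of MTL, tree checking is in NC if every path has polylogarithmically many reversals and branching nodes. Over all monotonic trees it is $\mathrm{TC}^1$-hard, and membership in NC remains open.

## 1. Introduction

*Metric temporal logic* (MTL) [8] attaches intervals to the until modality of linear temporal logic (LTL). It was designed for timed words, whose positions carry non-decreasing time stamps. It applies equally to *data words*, whose values may rise and fall, like the content of a counter or the readings of a sensor. There, $p\,\mathrm U_{[2,3]}\,q$ says that $p$ holds until a position is reached that satisfies $q$ and whose value exceeds the present one by 2 or 3.

Over data words, satisfiability and model checking of one-counter machines are undecidable; see the overview in [5]. What remains feasible, and what run-time verification requires, is *path checking* [11]: deciding whether one given word satisfies a given formula. For logics with registers and runs of one-counter machines, this problem was first studied in [4].

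Path checking for MTL takes polynomial time, and the central question is whether it can be parallelized. Kuhtz and Finkbeiner [10] placed the problem for LTL in $\mathrm{AC}^1(\mathrm{LogDCFL})\subseteq\mathrm{NC}$. Bundala and Ouaknine [2] extended their bound to MTL over finite monotonic words. Feng, Lohrey and Quaas [5] then proved P-completeness over arbitrary data words. They also showed that slightly stronger logics are P-complete already over monotonic words.

The reduction in [5] writes the wiring of a circuit into the data values. It therefore leaves open how much non-monotonicity a parallel algorithm can tolerate. Consider a counter that rises once and then falls, the values $0,1,0,1,\dots$, and time stamps that arrive with neighbours exchanged. We shall see that the first case is in NC and the other two are P-complete.

In this paper we measure a data word by its number $r$ of *reversals*. Throughout, the atomic propositions are part of the input, and $N$ denotes the input size. We prove the following.

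1. Path checking takes parallel time $(r+1)\log^{O(1)}N$ with polynomially many processors. This holds for finite and for infinite periodic words, with all numbers in binary (Theorems 4.1 and 4.7).
2. Unbounded fan-in circuits of depth $h$ can be simulated on words with $O(h)$ reversals (Theorem 5.4). In particular, polylogarithmically many reversals capture exactly NC.
3. Every value sequence with $r$ reversals and steps of size at most $B$ can be labelled so as to simulate any monotone circuit with up to $\varepsilon(r/B^2)^{1/3}$ gates, for a constant $\varepsilon>0$ (Theorem 5.1).
4. Let a class of value sequences be closed under subsequences and order isomorphism, or let it consist of the counter traces of a fixed one-counter machine. Over arbitrarily labelled words with these values, path checking is in NC if $r$ is bounded, and P-complete otherwise (Theorems 6.1 and 6.2).

Unlike the lower bound in [5], ours use propositions and the until modality. In return, Theorem 5.1 works with data values that are prescribed in advance.

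From [10, 2] we take tree contraction, the representation of temporal operators by planar monotone circuits, and the removal of constant gates. Their construction breaks down at the first reversal, since the stretches inspected by an until formula may then be nested. Our main new observation (Lemma 4.4) is that the offending gates can be replaced by constants. This changes the computation, but in each row the errors are confined to a suffix on which the true values are all equal. Each row thus has only linearly many candidates, and the true ones can be found in parallel.

Feng, Lohrey and Quaas [5] also ask whether tree checking for the CTL-variant of MTL over monotonic trees is in $\mathrm{AC}^2(\mathrm{LogDCFL})$, as Kuhtz [9] proved for CTL. We do not settle this question. We show membership in NC for trees with polylogarithmically many branching nodes and reversals on each path (Theorem 7.1), and $\mathrm{TC}^1$-hardness for general monotonic trees (Theorem 7.2).

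## 2. Temporal Logic over Data Words

**Data Words.** A *data word* is a finite or infinite sequence $w=(P_0,d_0)(P_1,d_1)\dots$, where each $P_i$ is a finite set of atomic propositions and $d_i\in\mathbb N$. Its *value sequence* is $d_0,d_1,\dots$. The word is *monotonic* if this sequence is non-decreasing.

Let $u_{+\kappa}$ be the word $u$ with $\kappa$ added to every value. As in [5], infinite words are given in the form
$$u_1(u_2)^\omega_{+\kappa}=u_1\,u_2\,(u_2)_{+\kappa}\,(u_2)_{+2\kappa}\cdots\qquad(\kappa\in\mathbb N).$$

**Reversals.** The *steps* of a word are the differences $d_{i+1}-d_i$. A *reversal* is a pair of non-zero steps of opposite signs with only zero steps between them. A *segment* is a factor without reversals, so its values are non-decreasing or non-increasing. By cutting at the second step of each reversal, a finite word with $r$ reversals splits into $r+1$ segments.

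**Metric Temporal Logic.** Formulas are given by
$$\varphi::=\mathrm{true}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathrm U_I\,\varphi,$$
where $I\subseteq\mathbb Z$ is a non-empty, possibly unbounded interval. The formula $\varphi\,\mathrm U_I\,\psi$ holds at position $i$ if there is a *witness*: a position $j>i$ such that $d_j-d_i\in I$, $\psi$ holds at $j$, and $\varphi$ holds at all positions strictly between $i$ and $j$.

We omit $I$ if $I=\mathbb Z$, and abbreviate $\mathrm F_I\varphi=\mathrm{true}\,\mathrm U_I\,\varphi$, $\mathrm G\varphi=\neg\mathrm F\neg\varphi$ and $\mathrm X\varphi=(\neg\mathrm{true})\,\mathrm U\,\varphi$. Formulas are given as trees, without sharing of subformulas.

The *path-checking problem* asks whether a given formula holds at position 0 of a given word. It belongs to P [5]. Path checking *over a class* $\mathcal C$ of finite value sequences is the restriction to words whose value sequence lies in $\mathcal C$; the propositions are arbitrary. Our upper bounds hold for binary encoded numbers, and our hardness results for complexity classes hold for unary encoded numbers.

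## 3. Background from Complexity Theory

*Parallel time* refers to a parallel random-access machine with polynomially many processors. A problem or function is in NC if it has polylogarithmic parallel time. Reductions are computed in logarithmic space, and circuit classes are logspace-uniform.

A *monotone circuit* has $\wedge$-gates, $\vee$-gates and constant inputs. Evaluating such circuits is P-complete, also with fan-in two and gates listed in topological order [6].

A circuit is *levelled* if its gates form levels $0,\dots,h$ of equal size, level 0 consists of constants, and every other gate reads any number of gates of the preceding level. The usual normal forms, obtained by carrying each value together with its negation, give the following.

- Every language in $\mathrm{AC}^i$ reduces to evaluating levelled circuits with $h=O(\log^i n)$ in which each level has only $\wedge$-gates or only $\vee$-gates.
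- Every language in $\mathrm{TC}^1$ reduces to evaluating levelled circuits with $h=O(\log n)$ and gates of the form "at least $k$ inputs are 1".

We need two further results.

**Theorem 3.1** ([14, 3]). *The values of all gates of a planar monotone circuit can be computed in NC. The constant inputs may lie anywhere in the embedding.*

Consider a full binary tree with an extra edge above its root. A *rake* removes a leaf and its parent, and merges the other two edges at the parent into one.

**Theorem 3.2** (tree contraction [1]). *Such a tree with $\ell$ leaves can be reduced to one edge by $O(\log\ell)$ rounds of rakes, where the rakes of one round involve disjoint edges. The schedule can be computed in NC.*

## 4. Upper Complexity Bounds

The aim of this section is the following result and its extension to infinite words.

**Theorem 4.1.** *There is a constant $c$ such that path checking for MTL over finite data words takes parallel time $O((r+1)\log^cN)$, where $r$ is the number of reversals of the word.*

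We shall treat the segments one at a time, from right to left. Even when all truth values to the right of a segment are known, the remaining task is not of the form treated in [2].

**Example 4.2.** Evaluate $\varphi\,\mathrm U_{[3,3]}\,\mathrm{true}$ on the values $0,1,2,4,5,3$, which have one reversal. At position 0 we obtain the conjunction of $\varphi$ over positions $1,\dots,4$. At position 1 we obtain the value of $\varphi$ at position 2. The first range extends the second on both sides. The planar construction of [2] relies on this never happening.

### 4.1. Circuits with Suffix Gates

A *layer of type* $\wedge$ maps a row of $n$ bits to another row. Each position of the new row is a *gate*. A gate is either a constant or the conjunction over a non-empty interval of the old row, called its *range*. Every non-constant gate is declared to be a *window gate* or a *suffix gate*, subject to three conditions.

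- **(L1)** Along all non-constant gates, the left ends of the ranges are non-decreasing.
- **(L2)** Along the window gates, the right ends are non-decreasing.
- **(L3)** The range of a suffix gate ends at the last position of the old row.

Layers of type $\vee$ are defined dually. A *suffix circuit* is a sequence of layers. Its input is row 0. To *evaluate* it means to compute all rows.

The first lemma is essentially the construction of [2].

**Lemma 4.3.** *Suffix circuits without suffix gates can be evaluated in NC.*

*Proof.* Consider a layer of type $\wedge$; the other type is dual. Create a node for every interval $[a,b]$ that is contained in some range, and draw it at the point $(a+b,\,b-a)$. The nodes $[a,a]$ are bits of the old row. For $a<b$, the node $[a,b]$ is the conjunction of $[a,b-1]$ and $[a+1,b]$. This drawing is planar.

By (L1) and (L2), no range extends another on both sides. Hence the vertical ray above the node of a range meets no other node. It meets no wire either, because wires have integer abscissa only at their ends. Again by (L1) and (L2), these rays occur in the order of the gates.

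So the rays can be joined to the new row without crossings, and the constants can be inserted between them. Stacking the layers gives a planar monotone circuit of polynomial size, to which Theorem 3.1 applies. ∎

For a suffix circuit $D$, let $D^\circ$ be obtained by replacing every suffix gate of type $\wedge$ by the constant 0, and every suffix gate of type $\vee$ by the constant 1.

**Lemma 4.4.** *Let $D$ be a suffix circuit without constants. Let $X_t$ and $Y_t$ be row $t$ of $D$ and of $D^\circ$ on the same input. Then $X_t$ consists of a prefix of $Y_t$ followed by a block of equal bits.*

*Proof.* Call a position of row $t$ *inner* if some later position has the opposite value in $X_t$. The other positions form a constant suffix of $X_t$. We show by induction on $t$ that $X_t$ and $Y_t$ agree at all inner positions. For $t=0$ the two rows are equal.

By duality, assume that row $t+1$ is produced by a layer of type $\wedge$. Let $g$ be an inner gate of this row, and let $g'$ be a later gate with the opposite value in $D$.

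*Case 1: $g$ has value 1 in $D$.* Then $X_t$ has a 0 at some position $z$ in the range of $g'$. By (L1), $z$ is not to the left of the range of $g$. It is not inside that range either, so it lies to its right. Hence $g$ is a window gate, and all positions of its range are inner. By induction they have value 1 in $Y_t$. So $g$ has value 1 in $D^\circ$.

*Case 2: $g$ has value 0 in $D$.* If $g$ is a suffix gate, it has value 0 in $D^\circ$ by definition. Otherwise, choose a position $z$ in its range at which $X_t$ is 0. Let $z'$ be the right end of the range of $g'$. Then $X_t$ is 1 at $z'$, and $z'\ge z$ by (L2) and (L3). So $z'>z$, and $z$ is inner. By induction $Y_t$ is 0 at $z$, and $g$ has value 0 in $D^\circ$. ∎

A suffix circuit, possibly with constants, is *prepared* if it is given together with its evaluations on the all-zero and the all-one input.

**Lemma 4.5.** *A prepared suffix circuit can be evaluated on any given input in NC.*

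*Proof.* Call a position *fixed* if it has the same value in the two given evaluations, and *free* otherwise. By monotonicity, a fixed position has this value on every input.

The range of a free $\wedge$-gate contains at least one free position, and all its fixed positions have value 1. So the gate is the conjunction of the free positions in its range. The dual statement holds for $\vee$-gates. Delete all fixed positions and restrict the ranges accordingly. This preserves (L1)–(L3) and gives a suffix circuit $D$ without constants that computes the free positions.

Compute the rows $Y_t$ of $D^\circ$ by Lemma 4.3. A *candidate* for row $t$ is a row obtained from $Y_t$ by overwriting a possibly empty suffix with equal bits. A row of length $n$ has at most $2n+2$ candidates.

In parallel, apply the next layer of $D$ to every candidate of every row. Whenever the result is a candidate of the next row, draw an edge to it. By Lemma 4.4, the rows of $D$ form the path that starts at the input. Every node has at most one outgoing edge, so pointer jumping finds this path. ∎

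### 4.2. Evaluating a Formula on a Segment

A *window system* $W$ on $\{1,\dots,n\}$ assigns to each $i$ a possibly empty interval $W(i)\subseteq\{i+1,\dots,n\}$. We require that both ends of the non-empty intervals are non-decreasing in $i$. For a vector $e\in\{0,1\}^n$ of *exit bits*, define a binary operation on $\{0,1\}^n$ by
$$(x\;\mathrm U[W,e]\;y)_i=\bigvee_{j\in W(i)}\Big(y_j\wedge\bigwedge_{i<l<j}x_l\Big)\ \vee\ \Big(e_i\wedge\bigwedge_{i<l\le n}x_l\Big).\tag{1}$$
A *segment expression* is built from vectors in $\{0,1\}^n$ using componentwise $\neg$ and $\wedge$ and operations of the form (1). Each occurrence of such an operation has its own $W$ and $e$.

**Proposition 4.6.** *The value of a segment expression can be computed in NC.*

*Proof.* Push the negations to the leaves. This introduces $\vee$ and the duals of the operations (1). We claim that fixing one argument of any operation yields a layer. For $\wedge$ and $\vee$ we get constants and ranges of length one. By duality, it remains to consider (1).

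Suppose that $x$ is fixed. Let $z_i$ be the least $l>i$ with $x_l=0$, or $n+1$ if there is none. If $e_i=1$ and $z_i=n+1$, then gate $i$ is the constant 1. Otherwise it is the disjunction of $y$ over $W(i)\cap[1,z_i]$, which is the constant 0 if this set is empty. Since $z_i$ is non-decreasing, we get a layer without suffix gates.

Suppose that $y$ is fixed. There are three cases.

- If $y_j=1$ for some $j\in W(i)$, let $j_i$ be the least such $j$. Gate $i$ is a window gate, the conjunction of $x$ over $[i+1,j_i-1]$.
- If there is no such $j$ and $e_i=1$, gate $i$ is a suffix gate, the conjunction of $x$ over $[i+1,n]$.
- Otherwise gate $i$ is the constant 0.

Empty conjunctions are replaced by the constant 1. Conditions (L1) and (L3) are clear. Condition (L2) holds because $j_i$ is the first position from $\min W(i)$ onwards at which $y$ is 1. This proves the claim, and in each case the layer can be computed in NC.

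Now apply Theorem 3.2 to the expression tree. Every edge carries a prepared suffix circuit, which transforms the vector passed up along that edge. Initially all these circuits have no layers. A rake is carried out as follows.

1. Evaluate the circuit above the leaf on the vector of the leaf. This fixes one argument of the parent and turns it into a layer $\Lambda$.
2. Let $C_1$ and $C_2$ be the circuits above the sibling and above the parent. Label the merged edge with the concatenation of $C_1$, $\Lambda$ and $C_2$.
3. To prepare the new circuit, apply $\Lambda$ to the outputs of $C_1$ on $0^n$ and $1^n$, and evaluate $C_2$ on the two results.

A rake preserves the value of the expression and uses Lemma 4.5 three times. Every circuit has rows of length $n$ and at most one layer per operation of the expression. After logarithmically many rounds one edge remains, and one more evaluation gives the result. ∎

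*Proof of Theorem 4.1.* Split the word into $r+1$ segments and process them from right to left. For each segment we compute the truth values of all subformulas at all its positions.

Number the positions of the current segment $1,\dots,n$. For a subformula $\varphi\,\mathrm U_I\,\psi$, put
$$W(i)=\{j: i<j\le n,\ d_j-d_i\in I\}.$$
This is a window system. Indeed, suppose the values are non-decreasing. Then $W(i)$ runs from the least $j>i$ with $d_j\ge d_i+\inf I$ to the greatest $j$ with $d_j\le d_i+\sup I$, and both are non-decreasing in $i$. For non-increasing values, change the signs of the values and of $I$.

Let $e_i=1$ if there is a position $j$ beyond the segment such that $d_j-d_i\in I$, $\psi$ holds at $j$, and $\varphi$ holds strictly between $n$ and $j$. These bits can be computed in NC from the truth values already known.

With these choices, (1) is exactly the semantics of $\mathrm U_I$ on the segment. So every subformula becomes a segment expression, and we apply Proposition 4.6 to all of them in parallel. Each segment takes polylogarithmic time. ∎

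### 4.3. Infinite Data Words

**Theorem 4.7.** *The bound of Theorem 4.1 also holds for infinite words $u_1(u_2)^\omega_{+\kappa}$ with a finite number $r$ of reversals.*

*Proof.* Let $m=|u_2|$, and call $(u_2)^\omega_{+\kappa}$ the *tail*. Its steps are periodic with sum $\kappa\ge0$ per period. Since $r$ is finite, the tail is monotonic. On the tail, the truth values of every formula have period $m$. We compute these values first.

If $\kappa>0$ and $\inf I>2\kappa$, replace $\varphi\,\mathrm U_I\,\psi$ by
$$\mathrm G\varphi\wedge\mathrm F_{I-k\kappa}\,\psi,$$
where $k$ is chosen so that $0<\inf I-k\kappa\le\kappa$. The two formulas are equivalent on the tail. A witness for $I$ lies more than two periods ahead, which forces $\varphi$ everywhere. It also lies more than $k$ periods ahead, and shifting by $k$ periods translates between witnesses for $I$ and for $I-k\kappa$.

After these replacements, the least witness for a position $i$ is at most $i+3m$. To see this, let $j>i+3m$ be a witness. If $\kappa=0$, then $d_{j-m}=d_j$. Otherwise $\inf I\le2\kappa\le d_{j-m}-d_i\le d_j-d_i$. In both cases $j-m$ is a witness too.

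Let $\delta$ bound the nesting depth of $\mathrm U$. Apply Proposition 4.6 to the first $n=(3\delta+1)m$ positions of the tail, with all exit bits 0 and each $W(i)$ cut off at $i+3m$. By induction, a subformula of depth $\delta'$ receives its correct value at all positions up to $n-3m\delta'$. So all values in the first period are correct.

Finally, process the segments of $u_1$ as before, using the original formula. For the exit bits, witnesses within $u_1u_2$ are found directly. A later witness exists if, and only if, both of the following hold:

- $\varphi$ holds on all of $u_1u_2$ beyond the segment;
- some position $j$ of $u_2$ satisfies $\psi$ and $d_j+k\kappa-d_i\in I$ for some $k\ge1$.

The second condition needs at most one integer division for each pair $(i,j)$, and so can be tested in NC. ∎

## 5. Lower Complexity Bounds

For a set $P$ of positions, $[P]$ denotes a new proposition that holds exactly on $P$. A formula $\theta$ *carries* the bits $x_1,\dots,x_m$ at positions $p_1<\dots<p_m$ if it holds at $p_i$ exactly when $x_i=1$. We call these positions *wires*. The truth values at other positions do not matter, so a wire can be dropped without changing $\theta$. Passing to $\neg\theta$ negates all wires.

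**Moving wires.** Let $P=\{p_1,\dots,p_m\}$. Suppose $q_i<p_i$ for all $i$, and $p_{i-1}\le q_i$ for $i>1$. Then
$$(\neg[P])\;\mathrm U\;([P]\wedge\theta)$$
carries the same bits at $q_1,\dots,q_m$, since it reads $\theta$ at the next position of $P$.

By $m$ such steps we can move the wires to any positions $q_1<\dots<q_m$ to the left of $p_1$. To do so, slide a block of $m$ consecutive entries from the right end to the left end of the list $q_1,\dots,q_m,p_1,\dots,p_m$. Two groups of $m$ wires can be moved simultaneously if all old and new positions of one group precede those of the other. The resulting formula contains $\theta$ only once.

### 5.1. Hardness for a Given Value Sequence

**Theorem 5.1.** *There are $\varepsilon>0$ and a logspace algorithm with the following property. Its input is a finite value sequence $d$ with $r$ reversals and steps of absolute value at most $B$, and a monotone circuit of fan-in two with at most $\varepsilon(r/B^2)^{1/3}$ gates in topological order. Its output is a data word with value sequence $d$ and an MTL formula that holds in this word if, and only if, the circuit evaluates to 1. All finite interval ends have absolute value at most $4B$.*

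The proof rests on the following notion. An *$I$-site* is a quadruple of positions $s<s'<t<t'$ such that
$$d_{t'}-d_s\in I,\qquad d_t-d_{s'}\in I,\qquad d_t-d_s\notin I,\qquad d_{t'}-d_{s'}\notin I.$$
Sites are *disjoint* if each ends before the next begins.

**Lemma 5.2.** *A value sequence with $r$ reversals and steps bounded by $B\ge1$ has at least $(r-2)/(405B^2)$ disjoint $I$-sites for some interval $I\subseteq[-4B,4B]$. They can be found in logarithmic space.*

*Proof.* Number the non-zero steps, and consider a reversal formed by steps $k$ and $k+1$. For all but at most two reversals, steps $k-1$ and $k+2$ exist. Then one of the pairs $(k-1,k+1)$, $(k,k+2)$ and $(k-1,k+2)$ has opposite signs: if the first two do not, the third does.

Let the steps of this pair lead from $s$ to $s'$ and from $t$ to $t'$. Another step lies between them, so $s'<t$. The numbers $u=d_{s'}-d_s$ and $v=d_t-d_{t'}$ are non-zero and have the same sign. With $a=d_{t'}-d_s$ we have
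$$d_t-d_{s'}=a+v-u,\qquad d_t-d_s=a+v,\qquad d_{t'}-d_{s'}=a-u.$$
Both $a$ and $a+v-u$ lie strictly between $a-u$ and $a+v$. So we have an $I$-site, where $I$ is the interval with ends $a$ and $a+v-u$.

Each end is a sum of at most four non-zero steps, so at most $81B^2$ different intervals arise. The sites obtained from every fifth of these reversals are disjoint. Choose the interval that occurs most often among them. ∎

**Lemma 5.3.** *Let $\theta$ carry $m$ bits, and let $m$ disjoint $I$-sites lie to the left of all wires. Each of the following operations can be performed while keeping the other bits:*

- *duplicating a bit;*
- *replacing two neighbouring bits by their disjunction or their conjunction;*
- *exchanging two neighbouring bits.*

*The new wires lie in these sites. The new formula contains $\theta$ once, together with $O(m)$ further operators.*

*Proof.* Move every wire to the position $t'$ of a site of its own. If the operation concerns two neighbours, move these instead to $t$ and $t'$ of a common site. Let $P$ be the new set of wires, and let $T$ be the set of all positions $t'$. For an interval $J$, put
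$$\theta_J=(\neg[T])\;\mathrm U_J\;([P]\wedge\theta).$$
At the positions $s$ and $s'$ of a site, only wires of the same site can be witnesses.

At both $s$ and $s'$, the formula $\theta_{\mathbb Z}$ gives the disjunction of the wires in the site. Taking the positions $s$ as new wires implements disjunction. Taking in addition one position $s'$ implements duplication. For conjunction, negate all wires before and after a disjunction.

By the definition of an $I$-site, $\theta_I$ gives at $s$ the bit at $t'$. In the common site it gives at $s'$ the bit at $t$. Taking all positions $s$ and this one position $s'$ implements the exchange. ∎

*Proof of Theorem 5.1.* Let the circuit have $g$ gates. We keep the values of all gates evaluated so far on a list of wires. At the start, a single proposition carries the constant inputs in the rightmost sites.

To evaluate the next gate, duplicate its two arguments, bring the copies to the end of the list by exchanges, and combine them. In total this takes $O(g^2)$ operations on $O(g)$ wires. Each operation uses fresh sites to the left of the previous ones, so $O(g^3)$ sites are needed. Lemma 5.2 provides them if $\varepsilon$ is small enough.

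If the final formula $\theta$ carries the output at position $p$, return $\mathrm X^p\theta$. The type of each operation and the sites it uses are determined by a few counters, so the construction works in logarithmic space. ∎

### 5.2. Two Reversals per Level of a Circuit

If we may choose the values, reversals are needed only for the depth of the circuit.

**Theorem 5.4.** *Evaluating levelled circuits with $h$ levels above the constants, each consisting only of $\wedge$-gates or only of $\vee$-gates, reduces to MTL path checking over finite words with steps $\pm1$ and $2h$ reversals.*

*Proof.* Let each level have $m$ gates, and let the circuit have $k$ edges. Put $L=(k+1)(4m+1)-1$, and divide $\{0,\dots,L\}$ into $k+1$ *bands* of $4m+1$ consecutive values.

The value sequence consists of $h+1$ ascents $0,1,\dots,L$, joined by descents with steps $-1$. Number the ascents $0,\dots,h$ from right to left. Level $\ell$ will be computed in ascent $\ell$. A proposition carries level 0 in the top band of ascent 0. We process the edges level by level and give each edge the next lower band.

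Suppose that level $\ell$ consists of $\vee$-gates and that $\theta$ carries level $\ell-1$ on a set $S$ of *sources* in ascent $\ell-1$. Take the positions with the same values in ascent $\ell$ as *accumulators*. Replace $\theta$ by $\theta\wedge[S]$, so that all accumulators carry 0.

Consider an edge from gate $i$ of level $\ell-1$ to gate $j$ of level $\ell$, and let $b$ be the centre of its band. Move both groups of wires, each within its own ascent:

- accumulator $l$ goes to the value $b+2(l-j)$;
- source $i$ goes to the value $b$;
- source $l\ne i$ goes to the value $b+2(l-i)+1$.

Both groups keep their order. By parity, source $i$ and accumulator $j$ are the only wires with equal values.

Let $P$ be the set of all wires. Pass to $\mathrm F_{[1,1]}([P]\wedge\theta)$, and replace each wire by the position just before it. Every bit is preserved, except that accumulator $j$ becomes its disjunction with source $i$. Source $i$ is unchanged because the accumulators lie to its left.

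After all edges of the level have been processed, drop the sources. For a level of $\wedge$-gates, negate before creating the accumulators and again at the end. The output is read as in Theorem 5.1. No step duplicates $\theta$, and the construction works in logarithmic space. ∎

Together with Theorem 4.1, this gives:

**Corollary 5.5.** *Every language in $\mathrm{AC}^i$ reduces to MTL path checking over finite words with $O(\log^iN)$ reversals. A language is in NC if, and only if, it reduces to MTL path checking over finite words with $\log^{O(1)}N$ reversals.*

## 6. Dichotomies for Order Classes and One-Counter Machines

Two value sequences $d$ and $d'$ of the same length are *order isomorphic* if $d_i\le d_j\Leftrightarrow d'_i\le d'_j$ for all $i,j$. An *order class* is a set of finite value sequences that is closed under subsequences and order isomorphism. Examples are the monotonic sequences, the sequences with at most two distinct values, and any class defined by forbidden order patterns.

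**Theorem 6.1.** *Let $\mathcal C$ be an order class. Path checking for MTL over $\mathcal C$ is in NC if the number of reversals in $\mathcal C$ is bounded, and P-complete otherwise.*

*Proof.* The bounded case follows from Theorem 4.1. In the unbounded case, we first show that $\mathcal C$ contains arbitrarily long sequences of one of the following shapes.

1. The sequence alternates between low and high values, starting with a low one. All low values are below all high values. The low values are constant or strictly monotone, and so are the high values.
2. The sequence is order isomorphic to a prefix of $1,0,3,2,5,4,\dots$, or to such a prefix with the order of the values inverted.

Taking every third reversal gives arbitrarily many triples $(a_i,b_i,c_i)$ that occur one after another, each with $a_i<b_i>c_i$ or $a_i>b_i<c_i$. Up to dropping a first entry, the list of shapes is invariant under inverting the order of the values. So we may assume $a_i<b_i>c_i$ for all $i$.

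By Ramsey's theorem we may also assume that the order type of $(a_i,b_i,c_i,a_j,b_j,c_j)$ is the same for all $i<j$, and that there are at least three triples. Each of the sequences $(a_i)$, $(b_i)$ and $(c_i)$ is then constant or strictly monotone.

Suppose that $(b_i)$ is non-increasing, and consider $a_1,b_1,a_2,b_2,\dots$. We have $a_j<b_i$ for $j\ge i$. There are three possibilities for $j<i$.

- If $a_j<b_i$, we get shape 1.
- If $a_j>b_i$, then $b_1>a_1>b_2>a_2>\cdots$, which is shape 2.
- If $a_j=b_i$, then $a_2=b_3=a_1=b_2$, a contradiction.

Suppose that $(b_i)$ is increasing, and consider $b_1,c_1,b_2,c_2,\dots$. Now $c_j<b_i$ for $j\le i$. For $j>i$, the case $c_j<b_i$ gives shape 1 after dropping $b_1$. The case $c_j>b_i$ gives shape 2. Equality is excluded as before.

There are only finitely many shapes, so one of them occurs with unbounded length. By the closure properties, $\mathcal C$ contains all sequences of this shape.

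Shape 2 can be realized with steps bounded by 3 and linearly many reversals. So Theorem 5.1 gives P-hardness.

For shape 1, let $K\ge1$. Use the low values $\lambda_i=3K+\alpha i$ and the high values $\mu_i=15K+\beta i$ for $1\le i\le3K$, with the appropriate $\alpha,\beta\in\{-1,0,1\}$. For $i=1,4,\dots,3K-2$, the positions of $\lambda_i,\mu_i,\mu_{i+1},\lambda_{i+2}$ form $K$ disjoint $[-2,2]$-sites. The proof of Theorem 5.1 needs only such sites, so P-hardness follows again. ∎

A *one-counter machine* is a nondeterministic finite-state machine with a counter over $\mathbb N$, initially 0. Its transitions add an integer to the counter or test it for zero. A *counter trace* is the value sequence of a finite prefix of a computation. The machine is *reversal-bounded*, in the spirit of Ibarra [7], if the number of reversals of its counter traces is bounded.

In the next theorem, as everywhere, the propositions are arbitrary. They are not tied to the control states.

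**Theorem 6.2.** *Let $\mathcal A$ be a fixed one-counter machine. Path checking for MTL over the counter traces of $\mathcal A$ is in NC if $\mathcal A$ is reversal-bounded, and P-complete otherwise.*

*Proof.* Only hardness remains to be shown. Write each counter trace as its sequence of steps, and use a marked copy of the alphabet for the second step of every reversal. The resulting language is context-free: a pushdown automaton keeps the counter on its stack and the sign of the last non-zero step in its state.

If $\mathcal A$ is not reversal-bounded, this language has words with arbitrarily many marked letters. By Ogden's lemma [13], it then contains all words $uv^kxy^kz$, for some fixed $u,v,x,y,z$ such that $vy$ contains a marked letter.

The corresponding traces have length $O(k)$, bounded steps and at least $k$ reversals. They can be produced in space $O(\log k)$. Now apply Theorem 5.1. ∎

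## 7. Tree Checking for Metric CTL

A *data tree* is a finite rooted tree whose nodes carry a set of propositions and a value. It is *monotonic* if values never decrease from a node to its children. A node is *branching* if it has at least two children.

For the logic MCTL suggested in [5] we use the following definition. The until formulas of MTL are replaced by $\mathrm E(\varphi\,\mathrm U_I\,\psi)$ and $\mathrm A(\varphi\,\mathrm U_I\,\psi)$. They hold at a node if some path, respectively every path, from this node to a leaf contains a witness. *Tree checking* asks whether a given formula holds at the root.

**Theorem 7.1.** *Suppose that every path from the root to a leaf has at most $h$ branching nodes and at most $r$ reversals. Then tree checking for MCTL takes parallel time $O((h+r+1)\log^cN)$ for a constant $c$.*

*Proof.* Delete the edges from branching nodes to their children. This leaves a collection of paths, which we cut into segments at their reversals. A path from the root to a leaf consists of at most $h+r+1$ segments. Process the segments bottom-up in that many rounds.

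Consider a segment with nodes $1,\dots,n$. Every path from node $i$ to a leaf runs through $i+1,\dots,n$. Hence both kinds of until formula are described by (1), with the same windows as for words.

If $n$ is a leaf, all exit bits are 0. Otherwise, consider the paths from $n$ to a leaf. Call such a path *good for* $i$ if it contains a node $j$ below $n$ such that $d_j-d_i\in I$, $\psi$ holds at $j$, and $\varphi$ holds strictly between $n$ and $j$. For $\mathrm E$, let $e_i=1$ if some path is good for $i$. For $\mathrm A$, let $e_i=1$ if all are.

These bits can be computed in NC from the earlier rounds, and Proposition 4.6 applies. ∎

On monotonic trees with many branching nodes, nested ranges can end at many different places. We use this for a lower bound. Planar monotone circuits cannot exchange two independent bits [12]. With nested ranges, however, a bit can pass another bit whose negation lies next to it.

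**Theorem 7.2.** *Tree checking for MCTL over monotonic trees is $\mathrm{TC}^1$-hard, even for trees that consist of one path with leaves attached.*

*Proof.* The main path has nodes $0,\dots,L$, where node $i$ has value $i$ and $L$ is polynomial in the size of the given threshold circuit. All wires lie on this path, below the root.

Moving, dropping, negation, duplication, disjunction and conjunction work as in Section 5, with $\mathrm E$ in front of each until. They use no interval, so any four consecutive nodes can serve as a site.

*A new operation.* Move the wires to the positions $t'$ of fresh consecutive sites, and let $P$ be the set of these positions. If we attach a leaf of value $q+L+1$ to a node $p>q$, then
$$\mathrm E\big(([P]\to\theta)\;\mathrm U_{[L+1,L+1]}\;\mathrm{true}\big)$$
gives at $q$ the conjunction of the wires in $\{q+1,\dots,p\}$. Here we use that no other node has the value $q+L+1$, because sites are never reused.

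Attach such a leaf for $q=s'$ and $p=t'$ in every site. In one site, attach a further leaf for $q=s$, with $p$ the position $t'$ of the next site. This implements $(x,y)\mapsto(x\wedge y,x,y)$ on two neighbouring wires and keeps all others. Applying first the dual operation and then this one gives
$$(x,y)\ \mapsto\ (x\vee y,\ x\wedge y,\ x,\ y).\tag{2}$$
In particular, we can sort two neighbouring bits. So we can sort any block of wires and thereby compute a threshold function of it.

*Passing a bundle.* Since $y=(\neg x\wedge(x\vee y))\vee(x\wedge y)$, operation (2) and a duplication of $\neg x$ yield
$$(\neg x,\ x,\ y)\ \mapsto\ (\neg x,\ y,\ x).\tag{3}$$
A *bundle* for $x$ is a block of wires that alternates between $\neg x$ and $x$ and ends with $x$. By (3), a bit to the right of a bundle can pass all its wires except the first. We then drop that first wire. So a bit can pass a bundle from right to left at the cost of one wire.

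*Simulating a level.* Suppose that $\theta$ carries the values $x_1,\dots,x_m$ of one level, and that $k$ edges lead to the next level. Make $k+1$ copies of each wire. Turn these blocks into bundles by passing to
$$(\theta\wedge\neg[Z])\vee(\neg\theta\wedge[Z]),\tag{4}$$
where $Z$ is the set of wires to be negated.

Now treat the gates of the next level in order. For each input $x_i$ of the current gate, duplicate the last wire of its bundle and pass the copy leftwards through bundles $i,\dots,1$. Replace the collected bits by the value of the gate. Each bundle is passed at most $k$ times, so its last wire survives. When all gates are done, drop the bundles.

Only (4) duplicates $\theta$, and it is used once per level. As there are $O(\log n)$ levels, the formula has polynomial size and can be written in logarithmic space. The output wire $p$ is read by $\mathrm E(\mathrm{true}\;\mathrm U\;([\{p\}]\wedge\theta))$. ∎

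Formula (4) is an exclusive or. Adding this connective as a primitive makes even LTL path checking P-complete [2]. Here it has to be written out, which is why we obtain only logarithmic depth.

## 8. Summary and Open Problems

Table 1 lists our results together with the two earlier bounds between which they lie.

| Inputs | Complexity | Source |
|---|---|---|
| Finite monotonic words | in $\mathrm{AC}^1(\mathrm{LogDCFL})$ | [2] |
| Arbitrary words | P-complete | [5] |
| Words with $r$ reversals | parallel time $(r+1)\log^{O(1)}N$ | Theorems 4.1, 4.7 |
| Words with $O(\log^iN)$ reversals | in NC, $\mathrm{AC}^i$-hard | Corollary 5.5 |
| An order class, or the counter traces of a fixed machine | in NC if reversals are bounded, otherwise P-complete | Theorems 6.1, 6.2 |
| Trees with $h$ branching nodes and $r$ reversals per path | parallel time $(h+r+1)\log^{O(1)}N$ | Theorem 7.1 |
| Monotonic trees | $\mathrm{TC}^1$-hard, in P | Theorems 7.1, 7.2 |

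*Table 1. Path checking for MTL and tree checking for MCTL, with propositions as part of the input.*

The main question left open is the one from [5] about monotonic trees. We do not know whether the problem is in NC even for a single path with leaves attached.

Two questions remain for words. Lemma 5.2 needs a bound on the steps to find many sites with a common interval, so we have no classification of arbitrary classes with unbounded steps. Our reductions also use polynomially many propositions, and we do not know whether both dichotomies hold for a fixed set of propositions.

## References

[1] K. Abrahamson, N. Dadoun, D. G. Kirkpatrick and T. Przytycka. A simple parallel tree contraction algorithm. *Journal of Algorithms* 10(2), 1989.

[2] D. Bundala and J. Ouaknine. On the complexity of temporal-logic path checking. *ICALP*, 2014. arXiv:1312.7603.

[3] A. L. Delcher and S. R. Kosaraju. An NC algorithm for evaluating monotone planar circuits. *SIAM Journal on Computing* 24(2), 1995.

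[4] S. Demri, R. Lazić and A. Sangnier. Model checking memoryful linear-time logics over one-counter automata. *Theoretical Computer Science* 411(22–24), 2010.

[5] S. Feng, M. Lohrey and K. Quaas. Path checking for MTL and TPTL over data words. *Logical Methods in Computer Science* 13(3:19), 2017. arXiv:1412.3644.

[6] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.

[7] O. H. Ibarra. Reversal-bounded multicounter machines and their decision problems. *Journal of the ACM* 25(1), 1978.

[8] R. Koymans. Specifying real-time properties with metric temporal logic. *Real-Time Systems* 2(4), 1990.

[9] L. Kuhtz. *Model Checking Finite Paths and Trees*. PhD thesis, Universität des Saarlandes, 2010.

[10] L. Kuhtz and B. Finkbeiner. Efficient parallel path checking for linear-time temporal logic with past and bounds. *Logical Methods in Computer Science* 8(4), 2012. arXiv:1210.0574.

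[11] N. Markey and Ph. Schnoebelen. Model checking a path. *CONCUR*, 2003.

[12] W. F. McColl. Planar crossovers. *IEEE Transactions on Computers* 30(3), 1981.

[13] W. Ogden. A helpful result for proving inherent ambiguity. *Mathematical Systems Theory* 2(3), 1968.

[14] H. Yang. An NC algorithm for the general planar monotone circuit value problem. *IEEE Symposium on Parallel and Distributed Processing*, 1991.
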